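# Exact error laws for response principal components in function-on-function regression with power-law spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the function-on-function linear model and ask how much of the signal is lost when it is expanded in the first $K$ principal components of the noisy response. The noise eigenvalues are assumed to decay like $j^{-\nu}$, and the signal to have regular tails of order $K^{-\alpha}$ in the noise eigenbasis. For a finite-rank signal whose components all have this tail exponent, the loss has order $K^{-\nu-|\alpha-\nu|}$ when $\alpha\ne\nu$. Thus, for $\alpha<\nu$, rougher and stronger signals have a smaller absolute loss. For infinite-rank coefficient functions built from independent Gaussian processes with power-law spectra, we find three regimes and the exact condition under which response components attain the rate of optimal signal compression. Leading constants are obtained except at one boundary. For Gaussian responses, we also find the exact first-order cost of estimating the components from $n$ curves when $K\to\infty$ and $K=o(n)$, without eigenvalue gap conditions.

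## 1 Introduction

Regression with a functional response usually begins by choosing a basis for the response curves. A common choice is their own principal component basis, as in Chiou et al. (2004) and Yao et al. (2005). Optimal rates for function-on-function regression have been obtained with other constructions, including predictor eigenfunctions (Crambes and Mas, 2013; Imaizumi and Kato, 2018) and reproducing kernel penalties (Lian, 2015; Sun et al., 2018). Less is known about the response basis, which depends nonlinearly on both signal and noise.

In this paper, we study the model

$$Y(t)=\beta_0(t)+F(t)+\varepsilon(t),\qquad F(t)=\int_0^1\beta(t,s)X(s)\,ds,\qquad 0\le t\le1. \tag{1.1}$$

Here $\beta$ is square integrable, and $X$ and $\varepsilon$ are independent centered random elements of $L^2[0,1]$ with finite second moments. Let $\Sigma$, $\Lambda$, $\Sigma_\varepsilon$ and $\Sigma_Y=\Lambda+\Sigma_\varepsilon$ be the covariance operators of $X$, $F$, $\varepsilon$ and $Y$. Write $\sigma_k^2$ for the eigenvalues of $\Lambda$ and $(y_k,\phi_k^Y)$ for the eigenvalues and unit eigenfunctions of $\Sigma_Y$, in decreasing order. We compare

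$$R_K=\sum_{k>K}\sigma_k^2\qquad\text{and}\qquad R_K^Y=E\Big\|F-\sum_{k\le K}\langle F,\phi^Y_k\rangle\phi_k^Y\Big\|^2 .$$

The first is the error of the best $K$-dimensional approximation to $F$, which is the target of the signal compression method of Luo and Qi (2017). The second is the error of the response basis. To illustrate the difference, Luo and Qi generated $\beta$ as a weighted sum of products of independent Gaussian processes. In their Figure 1, an average relative error of 5% takes four signal components but eight response components. We ask what law governs the second error curve.

The compression of $\Lambda$ to the span of $\{\phi_k^Y:k>K\}$ is dominated by that of $\Sigma_Y$, so

$$R_K\le R_K^Y\le\sum_{k\ge1}\min(\sigma_k^2,y_{K+k}). \tag{1.2}$$

In general neither bound has the right order. Under power-law conditions, we obtain asymptotic equivalents for $R_K^Y$ and, for Gaussian responses, for its sample version.

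The closest statistical results are error bounds for related quantities. Zhang et al. (2022) study recovery of a low-rank subspace under heteroskedastic noise. Reiß and Wahl (2020) and Milbradt and Wahl (2020) bound the reconstruction error of empirical principal components for the observed process itself. To our knowledge, the asymptotics of the signal part of that error have not been determined.

Our proofs start from the Aronszajn–Krein resolvent formula (Simon, 2005, Chapter 11) and Karamata's Tauberian theorem (Bingham et al., 1987). Tauberian analysis of spectral measures is familiar from the theory of strings (Kasahara, 1975). As a benchmark we also need the eigenvalues of a random signal. Their formula is the one suggested by the $S$-transform calculus (Atanasov et al., 2024), and related order bounds are given by Paquette et al. (2026). Our proof of it combines the principal-minor arguments of Shin and Lee (2003) and Zhang et al. (2005) with the coefficient ratios of Arizmendi et al. (2024).

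Section 2 states the results for fixed coefficient functions, random coefficient functions and estimated eigenfunctions. Section 3 works out examples and Section 4 concludes. All proofs are in the Appendix.

## 2 Signal approximation by response components

We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if the ratio stays between positive constants. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Ties among eigenvalues may be broken arbitrarily.

### 2.1 Fixed coefficient functions

We impose the following condition on the noise.

**(C1)** $\Sigma_\varepsilon$ has a complete orthonormal system of eigenfunctions $f_j$, with positive nonincreasing eigenvalues $\eta_j\sim\eta j^{-\nu}$, where $\eta>0$ and $\nu>1$.

Let $Q_K$ be the projection onto the closed span of $\{f_j:j>K\}$. Take any factorization $\Lambda=UU^*$, with $U$ defined on $\ell^2$, or on $\mathbb R^M$ if $\Lambda$ has finite rank $M$. For example, the columns of $U$ may be the scaled signal eigenfunctions $\phi_k$ of Luo and Qi (2017). Define

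$$\Phi_K=U^*Q_KU,\qquad G(\lambda)=U^*(\Sigma_\varepsilon+\lambda)^{-1}U .$$

Then $\operatorname{tr}\Phi_K$ is the signal lost by the first $K$ noise eigenfunctions.

**Theorem 2.1.** *Assume (C1), and that $K^\alpha\Phi_K\to V\neq0$ in trace norm for some $\alpha>0$. Put $\theta=\alpha/\nu$.*

*(a). If $\alpha>\nu$, then $G(0)=\lim_{\lambda\downarrow0}G(\lambda)$ exists in trace norm and*

$$R_K^Y\sim\operatorname{tr}\big[\{I+G(0)\}^{-2}V\big]\,K^{-\alpha}.$$

*(b). If $\alpha<\nu$, $\Lambda$ has finite rank and $V$ is invertible, then*

$$R_K^Y\sim\frac{\sin^2(\pi\theta)}{\pi^2\theta(2-\theta)}\;\eta^2\operatorname{tr}(V^{-1})\,K^{-(2\nu-\alpha)}.$$

*(c). If $\alpha=\nu$, $\Lambda$ has finite rank and $V$ is invertible, then*

$$R_K^Y\sim\eta^2\operatorname{tr}(V^{-1})\,K^{-\nu}(\nu\log K)^{-2}.$$

For these finite-rank signals the exponent is $\nu+|\alpha-\nu|$. The hardest signals are therefore those with $\alpha=\nu$, at the edge of the reproducing kernel space of the noise.

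In part (b), the error is *inversely* proportional to the size of the signal's tail. Doubling $\beta$ divides the leading term by four. A component that is rough relative to the noise changes the high-order eigenfunctions of $Y$ so much that they become nearly orthogonal to it.

### 2.2 Random coefficient functions

We now allow infinitely many terms in the design of Luo and Qi's Figure 1:

$$\beta(t,s)=\sum_{m\ge1}w_m\,\xi_m(t)\,\zeta_m(s),\qquad \sum_m w_m^2<\infty. \tag{2.1}$$

The $\xi_m$ and $\zeta_m$ are centered Gaussian elements of $L^2[0,1]$ with covariances $A$ and $C_\zeta$, independent of each other and of $(X,\varepsilon)$. Errors are computed for the realized $\beta$. Let $a_j$ and $b_j$ be the eigenvalues of $A$ and $B=\Sigma^{1/2}C_\zeta\Sigma^{1/2}$. All constants and exponents in the next two conditions are positive.

**(C2)** $a_j\sim aj^{-1-\alpha}$, $\ \operatorname{tr}(Q_KA)\sim a_*K^{-\alpha}$, and $\|Q_KAQ_K\|=O(K^{-1-\alpha})$.

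**(C3)** $w_m^2\sim wm^{-1-\omega}$ and $b_j\sim bj^{-1-\gamma}$.

The last two parts of (C2) follow from the first if $Af_j=a_jf_j$, but $A$ and $\Sigma_\varepsilon$ need not commute.

Let $D=\operatorname{diag}(d_k)$ contain the positive eigenvalues of the matrix $(w_mw_l\langle\zeta_m,\Sigma\zeta_l\rangle)_{m,l}$. Given the $\zeta_m$, rotating the $\xi_m$ by the eigenvectors of this matrix gives

$$\Lambda=UU^*,\qquad U=A^{1/2}\,\Xi\,D^{1/2}, \tag{2.2}$$

where $\Xi$ is an array of independent standard normal variables. We use this $U$ below. Define

$$c(x)=\Big\{\frac{\pi/(1+x)}{\sin(\pi/(1+x))}\Big\}^{1+x},\qquad \delta=\omega+\gamma,\qquad d_*=c(\omega)c(\gamma)\,wb .$$

**Theorem 2.2.** *Under (2.1) and (C1)–(C3), the following hold for almost every $\beta$.*

*(a). The optimal error satisfies*

$$R_K\sim\frac{c(\alpha)\,a\,d_*}{(\alpha+\delta)\,c(\alpha+\delta)}\,K^{-(\alpha+\delta)}.$$

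*(b). If $\nu<\alpha$, then $R_K^Y\sim a_*\operatorname{tr}[\{I+G(0)\}^{-2}D]\,K^{-\alpha}$.*

*(c). If $\nu=\alpha$, then*

$$R_K^Y\sim\frac{\eta}{1+\delta}\Big(\frac{a_*d_*}{\eta}\Big)^{1/(1+\delta)}K^{-\nu}(\nu\log K)^{-\delta/(1+\delta)}.$$

*(d). If $\alpha<\nu<1+\alpha+\delta$, then, with $\theta=\alpha/\nu$ and $\rho=(1-\theta)/(1+\delta)$,*

$$R_K^Y\sim\frac{\eta\sin(\pi\rho)}{\pi(1-\rho)}\Big(\frac{\pi\theta}{\sin(\pi\theta)}\,\frac{a_*d_*}{\eta}\Big)^{1/(1+\delta)}K^{-(\alpha+\nu\delta)/(1+\delta)}.$$

*(e). If $\nu=1+\alpha+\delta$, then $R_K^Y\asymp R_K$. If $\nu>1+\alpha+\delta$, then $R_K^Y\sim R_K$.*

Signal compression benefits from all three exponents $\alpha$, $\omega$ and $\gamma$. The response basis benefits only from $\alpha$ when $\nu<\alpha$. Its exponent then rises linearly in $\nu$, and $R_K^Y=O(R_K)$ holds exactly when $\nu-1\ge\alpha+\delta$. In the basis $\{f_j\}$, noise and signal curves have tail exponents $\nu-1$ and $\alpha$. So it is not enough for the noise to be smoother than the signal: it must be smoother by the margin $\delta$.

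For $\nu<1+\alpha+\delta$, the upper bound (1.2) has exponent $\nu(\alpha+\delta)/(1+\alpha+\delta)$. Part (d) approaches this value as $\alpha\downarrow0$ with $\alpha+\delta$ fixed. Hence no larger exponent follows from the decay rates of the two spectra alone.

Suppose instead that (2.1) has exactly $M$ nonzero weights and $B$ has rank at least $M$. Under (C1) and (C2), Lemma A.3 shows that Theorem 2.1 applies almost surely with $V=a_*D$. For $\alpha<\nu$, finite and infinite sums behave in opposite ways: decreasing $\alpha$ improves the rate for the former and worsens it for the latter.

### 2.3 Asymptotic theory for estimated eigenfunctions

Fix $\beta$, and let $\widehat P_K$ be the projection onto the first $K$ sample principal components of $n$ independent response curves. The signal lost on a new observation is

$$\widehat R_K^Y=\operatorname{tr}\{(I-\widehat P_K)\Lambda\}.$$

This is a lower bound for the excess prediction error of any method whose predictions lie in the range of $\widehat P_K$, apart from an intercept. Define

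$$S(\lambda)=\operatorname{tr}\{\Lambda(\Sigma_Y+\lambda)^{-1}\}.$$

As $\lambda\downarrow0$, it increases to $S(0)\le\infty$, the sum over $k$ of the squared multiple correlations between the $k$-th response score and $X$.

**Theorem 2.3.** *Assume that $Y$ is Gaussian, that $y_k\sim y_*k^{-\tau}$ with $y_*>0$ and $\tau>1$, and that $R_K^Y$ is regularly varying in $K$ with a negative index. If $K\to\infty$ and $K/n\to0$, then*

$$\widehat R_K^Y=\{1+o_P(1)\}\Big\{R_K^Y+\frac{S(y_K)}{n}\sum_{k>K}y_k\Big\}.$$

For Gaussian $X$ and $\varepsilon$, this covers every case of Theorems 2.1 and 2.2 except $\nu=1+\alpha+\delta$.

In Theorem 2.2(d), and when $\nu>1+\alpha+\delta$, the second term is negligible. The population laws then hold for all $K\to\infty$ with $K=o(n)$.

In Theorem 2.1, $S(0)$ is finite, and it equals the rank $M$ in parts (b) and (c). The second term is equivalent to $S(0)\eta K^{1-\nu}/\{(\nu-1)n\}$. For $\alpha\neq\nu$, the two terms have the same order at $K\asymp n^{1/(1+|\alpha-\nu|)}$.

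The proofs involve the predictor only through $\Lambda$ or $B$. All three theorems therefore extend to multiple functional and scalar predictors, by letting $X$ and $\zeta_m$ take values in a product Hilbert space.

## 3 Examples

Let $\varepsilon$ be standard Brownian motion. Then $f_j(t)=\sqrt2\sin\{(j-\frac12)\pi t\}$, $\nu=2$ and $\eta=\pi^{-2}$. Let $Z$ be a unit-variance score of $X$.

**Example 1.** Take $F(t)=\sigma Z$. Then $\Phi_K\sim2\sigma^2/(\pi^2K)$, so $\alpha=1$, and Theorem 2.1(b) gives

$$R_K^Y\sim\frac{2}{3\pi^4\sigma^2K^3}.$$

This can be checked directly. The kernel $\sigma^2+\min(t,t')$ has eigenfunctions proportional to $\cos\{u_k(1-t)\}$, where $\cos u_k=\sigma^2u_k\sin u_k$ and $u_k\sim\pi k$. Hence $\langle\phi_k^Y,\Lambda\phi_k^Y\rangle\sim2/(\sigma^2\pi^4k^4)$, whose tail sum is the displayed value. For Gaussian $Z$, Theorem 2.3 adds the term $1/(\pi^2Kn)$.

**Example 2.** Take $F(t)=\sigma Zt$. Now $\Phi_K\sim2\sigma^2/(3\pi^4K^3)$ and $G(0)=\sigma^2$, so Theorem 2.1(a) gives

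$$R_K^Y\sim\frac{2\sigma^2}{3\pi^4(1+\sigma^2)^2K^3}.$$

The exponents $\alpha=1$ and $\alpha=3$ are symmetric about $\nu=2$ and give the same rate.

**Example 3.** In (2.1), let $X$, $\xi_m$ and $\zeta_m$ be Brownian motions and $w_m=1/m$. Then $\alpha=\omega=1$ and $\gamma=3$. Almost surely,

$$R_K\sim\frac{729}{5120\,\pi^4}K^{-5},\qquad R_K^Y\sim\frac{10\sin(\pi/10)}{9\pi^3}\Big(\frac{\pi^3}{512}\Big)^{1/5}K^{-9/5}.$$

Matching $K$ signal components takes on the order of $K^{25/9}$ response components.

## 4 Discussion

Under our power-law conditions, the efficiency of response components depends on the position of the signal relative to the reproducing kernel space of the noise. Inside that space, they improve on the noise eigenbasis only by a constant factor. Outside it, they adapt to the signal, and the gain depends on how quickly its further components decay.

The results are asymptotic in $K$. We have not verified (C2) for the particular kernels used by Luo and Qi, where boundary effects may matter, so the theorems are not numerical predictions for their figure. At $\nu=1+\alpha+\delta$ we have found only the order of $R_K^Y$.

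## Appendix: Proofs

### A.1 Preliminaries

For a measure $\mu$ on $[0,\infty)$ and an integer $m\ge1$, put $\mathcal S_m\mu(\lambda)=\int(y+\lambda)^{-m}\mu(dy)$. For $0<r<m$, put

$$\kappa(r,m)=\Gamma(1+r)\Gamma(m-r)/\Gamma(m).$$

In particular, $\kappa(r,1)=\pi r/\sin(\pi r)$ and $\kappa(1,2)=1$. We use Karamata's theorem in the following form.

**Lemma A.1.** *(a). If $\mu_*$ has no atoms and $\mathcal S_m\mu_n(x)\to\mathcal S_m\mu_*(x)<\infty$ for all rational $x>0$, then $\mu_n[0,y]\to\mu_*[0,y]$ for all $y$.*

*(b). Let $\mu$ be finite, $L$ slowly varying at zero, and $0<r<m$. Then $\mu[0,y]\sim y^rL(y)$ as $y\downarrow0$ if and only if $\mathcal S_m\mu(\lambda)\sim\kappa(r,m)\lambda^{r-m}L(\lambda)$ as $\lambda\downarrow0$.*

*Proof.* (a) The measures $(1+y)^{-m}\mu_n(dy)$ eventually have bounded mass on the compact space $[0,\infty]$. Every weak limit point integrates $\{(1+y)/(x+y)\}^m$ to $\mathcal S_m\mu_*(x)$. Expanding about $x=1$ determines all moments of $1/(1+y)$, so the limit is $(1+y)^{-m}\mu_*(dy)$.

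(b) The direct implication follows from Potter's bounds and dominated convergence in

$$\mathcal S_m\mu(\lambda)=m\lambda^{-m}\int_0^\infty\mu[0,\lambda u]\,(1+u)^{-m-1}du. \tag{A.1}$$

For the converse, apply (a) to $\mu(\lambda\,\cdot)/\{\lambda^rL(\lambda)\}$. ∎

Formula (A.1) also applies to a finite operator-valued measure with $\mu_0[0,y]=y^r\{V_0+o(1)\}$ in trace norm. It gives

$$\mathcal S_m\mu_0(\lambda)=\begin{cases}\kappa(r,m)\lambda^{r-m}\{V_0+o(1)\},&r<m,\\ m\log(1/\lambda)\{V_0+o(1)\},&r=m,\end{cases} \tag{A.2}$$

and $\mathcal S_m\mu_0(\lambda)$ converges in trace norm if $r>m$.

From now on, let

$$\mu=\sum_k\langle\phi_k^Y,\Lambda\phi_k^Y\rangle\,\delta_{y_k},$$

where $\delta_y$ is the unit mass at $y$. Then $S=\mathcal S_1\mu$ and $\mu[0,y_K)\le R_K^Y\le\mu[0,y_K]$. Weyl's inequalities give

$$\max(\eta_k,\sigma_k^2)\le y_k\le\eta_{k-l}+\sigma_{l+1}^2,\qquad 0\le l<k.$$

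Taking $l$ to be a small fraction of $k$ shows that $y_k\sim\eta_k$ if $\sigma_k^2=o(\eta_k)$. Symmetrically, $y_k\sim\sigma_k^2$ if $\sigma_k^2$ follows a power law and $\eta_k=o(\sigma_k^2)$. Therefore

$$R_K^Y\sim\mu[0,\eta K^{-\nu}]\quad\text{if }\sigma_k^2=o(\eta_k)\text{ and }\mu[0,\cdot]\text{ is regularly varying at zero.} \tag{A.3}$$

Put $W=\{I+G(\lambda)\}^{-1}$ and $G_j=U^*(\Sigma_\varepsilon+\lambda)^{-j-1}U$. The resolvent identity gives

$$U^*(\Sigma_Y+\lambda)^{-1}U=I-W=G_0W.$$

Replace $\lambda$ by $\lambda-z$, use $G(\lambda-z)=\sum_jz^jG_j$, and compare powers of $z$. For $m\ge1$, we obtain

$$\mathcal S_{m+1}\mu(\lambda)=\sum_{l=1}^m(-1)^{l-1}\sum_{\substack{j_1+\dots+j_l=m\\ j_i\ge1}}\operatorname{tr}(WG_{j_1}W\cdots G_{j_l}W). \tag{A.4}$$

In particular, $\mathcal S_2\mu(\lambda)=\operatorname{tr}(WG_1W)$.

Finally, we use the Gaussian case of Theorem 1.1 of Jeong et al. (2022), applied to an ellipsoid. Let $\Xi$ be a standard normal array, and let $L,L'$ be Hilbert–Schmidt with $\|L\|_2=1$ and $\|L'\|\le1$. With probability at least $1-3e^{-u^2}$,

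$$\sup_{\|x\|\le1}\big|\|L\Xi L'x\|-\|L'x\|\big|\le C\|L\|(\|L'\|_2+u), \tag{A.5}$$

where $C$ is an absolute constant. The matrix statement extends to such operators by truncation.

### A.2 Proof of Theorem 2.1

We have $\sigma_k^2=o(\eta_k)$ in all three cases. For finite rank this is immediate. In (a), it follows from $K\sigma_{2K}^2\le R_K\le\operatorname{tr}\Phi_K$.

Let $\mu_0=\sum_j(U^*f_j\otimes U^*f_j)\delta_{\eta_j}$. Then

$$G_j=\mathcal S_{j+1}\mu_0(\lambda),\qquad \mu_0[0,y]=(y/\eta)^\theta\{V+o(1)\}.$$

(a) Since $\theta>1$, $G(0)$ exists and $W\to\{I+G(0)\}^{-1}$. By (A.2),

$$\|G_j\|_1=O\{\lambda^{-(j+1-\theta)_+}\log(1/\lambda)\}.$$

Fix an integer $m\ge\theta$. Every term of (A.4) with $l\ge2$ satisfies $\sum_i(j_i+1-\theta)_+<m+1-\theta$. Indeed, this sum is zero if no summand is positive, at most $m-\theta$ if exactly one is, and at most $m-2(\theta-1)$ otherwise. These terms are thus $o(\lambda^{\theta-m-1})$, and the term $l=1$ gives

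$$\mathcal S_{m+1}\mu(\lambda)\sim\kappa(\theta,m+1)\,\eta^{-\theta}\lambda^{\theta-m-1}\operatorname{tr}[\{I+G(0)\}^{-2}V].$$

The trace is positive because $V\ge0$ and $V\ne0$. Apply Lemma A.1(b) and (A.3).

(b) Since $V$ is an invertible matrix, (A.2) gives $W=\kappa(\theta,1)^{-1}\eta^\theta\lambda^{1-\theta}\{V^{-1}+o(1)\}$. Hence

$$\mathcal S_2\mu(\lambda)\sim\frac{\kappa(\theta,2)}{\kappa(\theta,1)^2}\,\eta^\theta\lambda^{-\theta}\operatorname{tr}(V^{-1}).$$

Apply Lemma A.1(b) with $r=2-\theta$, then (A.3), and note that

$$\frac{\kappa(\theta,2)}{\kappa(\theta,1)^2\kappa(2-\theta,2)}=\frac{\sin^2(\pi\theta)}{\pi^2\theta(2-\theta)}.$$

(c) Now $G_0=\eta^{-1}\log(1/\lambda)\{V+o(1)\}$ and $G_1=(\eta\lambda)^{-1}\{V+o(1)\}$. So $\mathcal S_2\mu(\lambda)\sim\eta\operatorname{tr}(V^{-1})/\{\lambda\log^2(1/\lambda)\}$. Apply Lemma A.1(b) with $r=1$, then (A.3). ∎

### A.3 Proof of Theorem 2.2

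For a positive trace-class operator $T$ of infinite rank, with eigenvalues $t_k$, put $N_T(\lambda)=\sum_kt_k/(t_k+\lambda)$. Lemma A.1(b) applied to $\sum_kt_k\delta_{t_k}$, together with integration by parts, gives for $x>0$

$$t_k\sim tk^{-1-x}\iff N_T(\lambda)\sim\{c(x)t/\lambda\}^{1/(1+x)}. \tag{A.6}$$

**Lemma A.2.** *Let $g_j$ be independent centered Gaussian elements whose common covariance $A$ has eigenvalues $a_k\sim ak^{-1-\alpha}$. Let $0\le b_j\sim bj^{-1-\gamma}$, with $a,b,\alpha,\gamma>0$. Almost surely, the $k$-th eigenvalue of $H=\sum_jb_j\,g_j\otimes g_j$ is equivalent to*

$$\frac{c(\alpha)c(\gamma)}{c(\alpha+\gamma)}\,ab\,k^{-1-\alpha-\gamma}.$$

*Proof.* Let $e_k(T)$ be the $k$-th elementary symmetric function of the $t_j$. By Newton's inequalities, $r_k(T)=e_k(T)/e_{k-1}(T)$ is nonincreasing.

Consider independent trials with success probabilities $t_j/(t_j+\lambda)$. The number of successes has mean $N_T(\lambda)$ and probabilities proportional to $e_k(T)\lambda^{-k}$, so $k$ is a mode when $\lambda=r_k(T)$. For finitely many trials, a mode is within one of the mean (Darroch, 1964). Passing to the limit gives $|N_T\{r_k(T)\}-k|\le1$. By (A.6) and monotonicity of $N_T$,

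$$t_k\sim tk^{-1-x}\iff r_k(T)\sim c(x)\,tk^{-1-x}. \tag{A.7}$$

Write $B=\operatorname{diag}(b_j)$. The Cauchy–Binet formula gives

$$e_k(H)=\sum_{|I|=|J|=k}\ \prod_{i\in I}a_i\prod_{j\in J}b_j\ \det(\Xi_{IJ})^2$$

for a standard normal array $\Xi$. Thus $\Omega_k=e_k(H)/\{k!\,e_k(A)e_k(B)\}$ is a convex combination of variables distributed as $\prod_{i\le k}(\chi_i^2/i)$, with independent factors.

It follows that $E\Omega_k=1$. Also $E(\chi_i^2/i)^{-1/4}=1+O(1/i)$, so Jensen's inequality gives $E\Omega_k^{-1/4}\le Ck^C$. By Markov's inequality and the Borel–Cantelli lemma, $\log\Omega_k=O(\log k)$ almost surely.

Now

$$r_k(H)=k\,r_k(A)\,r_k(B)\,\Omega_k/\Omega_{k-1}.$$

By monotonicity, $r_k(H)$ lies between its geometric means over the $\lfloor\epsilon k\rfloor$ indices before and after $k$. In these means the $\Omega$ factors telescope to $1+o(1)$. Letting $\epsilon\downarrow0$ gives $r_k(H)\sim c(\alpha)c(\gamma)ab\,k^{-1-\alpha-\gamma}$. Apply (A.7). ∎

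**Lemma A.3.** *Under (2.1), (C1) and (C2), $K^\alpha\Phi_K\to a_*D$ in trace norm almost surely.*

*Proof.* Condition on $D$. For fixed $x$, the Gaussian quadratic forms $\langle x,\Phi_Kx\rangle$ and $\operatorname{tr}\Phi_K$ have means $\langle x,Dx\rangle\operatorname{tr}(Q_KA)$ and $\operatorname{tr}(D)\operatorname{tr}(Q_KA)$. By (C2), their variances are $O(K^{-1-2\alpha})$.

Apply Chebyshev's inequality and Borel–Cantelli along $K=l^2$, and then use monotonicity in $K$. By polarization, $K^\alpha\Phi_K\to a_*D$ entrywise, and the traces also converge. Trace-norm convergence follows because, for positive $\Phi$ and a coordinate projection $\Pi$,

$$\|\Phi-\Pi\Phi\Pi\|_1\le2\big[\operatorname{tr}\Phi\cdot\operatorname{tr}\{(I-\Pi)\Phi\}\big]^{1/2}.\qquad∎$$

*Parts (a), (b) and (e).* The $d_k$ are the positive eigenvalues of $\sum_mw_m^2\,\Sigma^{1/2}\zeta_m\otimes\Sigma^{1/2}\zeta_m$. Apply Lemma A.2 to this operator, and then conditionally to (2.2). We get

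$$d_k\sim\frac{d_*}{c(\delta)}k^{-1-\delta},\qquad\sigma_k^2\sim\frac{c(\alpha)ad_*}{c(\alpha+\delta)}k^{-1-\alpha-\delta}.$$

This proves (a). Part (b) follows from Lemma A.3 and Theorem 2.1(a). For (e), projecting off $K-l$ signal eigenfunctions and $l$ noise eigenfunctions gives

$$R_K\le R_K^Y\le\sum_{k>K}y_k\le R_{K-l}+\sum_{j>l}\eta_j.$$

Take $l=\lfloor\epsilon K\rfloor$. When $\nu>1+\alpha+\delta$, let $\epsilon\downarrow0$ after $K\to\infty$.

*Parts (c) and (d).* Here $\sigma_k^2=o(\eta_k)$. Condition on $D$. Let $h_j$ and $g_j$ be the trace and norm of $A^{1/2}(\Sigma_\varepsilon+\lambda)^{-j-1}A^{1/2}$, and put $\ell=\lambda^{-1/\nu}$. By (C2) and (A.2),

$$\text{in (c):}\quad h_0\sim\frac{a_*}{\eta}\log\frac1\lambda,\quad h_1\sim\frac{a_*}{\eta\lambda};\qquad\text{in (d):}\quad h_0\sim\kappa(\theta,1)\,a_*\eta^{-\theta}\lambda^{\theta-1}.$$

Splitting the noise eigenfunctions into dyadic blocks and using (C2) gives

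$$g_j\le C\sum_{i\ge0}2^{-i(1+\alpha)}\min(2^i,\ell)^{\nu(j+1)}.$$

Thus in (c), $g_0=O(1)$ and $g_1/h_1=O(1/\ell)$. In (d), $g_0/h_0=O\{(h_0^{-1}+\ell^{-1})\log\ell\}$.

Let $\overline W=(I+h_0D)^{-1}$, $P=I-\overline W$ and $N=\operatorname{tr}P$. By (A.6), and Lemma A.1(b) with $m=2$,

$$N\sim(d_*h_0)^{1/(1+\delta)},\qquad\operatorname{tr}(\overline WP)\sim N/(1+\delta).$$

In (d), $N\asymp\ell^{(\nu-\alpha)/(1+\delta)}$ is smaller than both $h_0$ and $\ell$ by a power of $\ell$. In (c), $h_0\asymp\log\ell$ and $N=o(h_0)$. So in both cases

$$(g_0/h_0)(N+\log\log\ell)\to0. \tag{A.8}$$

Put $L_j=h_j^{-1/2}(\Sigma_\varepsilon+\lambda)^{-(j+1)/2}A^{1/2}$, so that $\|L_j\|_2=1$ and $\|L_j\|^2=g_j/h_j$. Define

$$\widetilde G_j=\frac{h_0}{h_j}\overline W^{1/2}G_j\overline W^{1/2}=(L_j\Xi P^{1/2})^*(L_j\Xi P^{1/2}),\qquad \mathcal E=\widetilde G_0-P.$$

Then $W=\overline W^{1/2}(I+\mathcal E)^{-1}\overline W^{1/2}$.

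Fix a rational $q\in(0,1)$ and let $\lambda=q^l$, $l\to\infty$. By (A.5) with $u^2=2\log l$, (A.8) and Borel–Cantelli, $\|\mathcal E\|\to0$ almost surely. Moreover, $\operatorname{tr}\widetilde G_j$ and $\operatorname{tr}(\overline W\widetilde G_j)$ have means $N$ and $\operatorname{tr}(\overline WP)$, and variances at most $2Ng_j/h_j$. Their relative variances are summable in $l$, for $j=0$ in (d) and for $j=1$ in (c).

Consequently, in (d), almost surely

$$\mathcal S_1\mu(\lambda)=\operatorname{tr}\{\widetilde G_0(I+\mathcal E)^{-1}\}\sim N\sim\{\kappa(\theta,1)a_*d_*\eta^{-\theta}\}^{1/(1+\delta)}\lambda^{-\rho}.$$

In (c), almost surely

$$\mathcal S_2\mu(\lambda)=\frac{h_1}{h_0}\big\{\operatorname{tr}(\overline W\widetilde G_1)+o(\operatorname{tr}\widetilde G_1)\big\}\sim\frac{(a_*d_*/\eta)^{1/(1+\delta)}}{(1+\delta)\lambda}\Big(\log\frac1\lambda\Big)^{-\delta/(1+\delta)}.$$

The left sides are monotone, the right sides are regularly varying, and $q$ can be arbitrarily close to one. Both equivalences therefore hold as $\lambda\downarrow0$ through all real values. Apply Lemma A.1(b), with $r=1-\rho$ and $r=1$ respectively, and then (A.3). ∎

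### A.4 Proof of Theorem 2.3

After replacing $n$ by $n-1$ and rescaling, we may take the sample covariance to be $\widehat\Sigma=n^{-1}\sum_iY_i\otimes Y_i$ with independent centered Gaussian $Y_i$. Let $\widehat y_k$ be its eigenvalues, and put $\Delta=\widehat\Sigma-\Sigma_Y$. Define

$$\widehat\mu[0,y]=\operatorname{tr}\{1_{[0,y]}(\widehat\Sigma)\Lambda\},\qquad\mu_n=\mu+\frac{S(y_K)}n\sum_ky_k\delta_{y_k}.$$

By assumption, $\mu[0,\cdot]$ is regularly varying at zero with some index $r>0$. Fix an integer $p>r/2$. We first prove that, for each fixed $x>0$ and $\lambda=xy_K$,

$$\mathcal S_{2p}\widehat\mu(\lambda)=\{1+o_P(1)\}\,\mathcal S_{2p}\mu_n(\lambda). \tag{A.9}$$

*Step 1: an expansion.* Put $J=(\Sigma_Y+\lambda)^{-1}$, $T=\lambda J$ and $\widehat T=\lambda(\widehat\Sigma+\lambda)^{-1}$. After multiplication by $\lambda^{2p}$, the two transforms in (A.9) become

$$\|\widehat T^pU\|_2^2\qquad\text{and}\qquad\|T^pU\|_2^2+n^{-1}S(y_K)\operatorname{tr}(T^{2p}\Sigma_Y).$$

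The last term has exact order $\epsilon_n^2=\lambda KS(\lambda)/n$.

Since $\operatorname{tr}(J\Sigma_Y)\asymp K=o(n)$, inequality (A.5) with $L=n^{-1/2}I_n$ and $L'=(J\Sigma_Y)^{1/2}$ gives $\|J^{1/2}\Delta J^{1/2}\|=o_P(1)$. Hence $\widehat y_K/y_K\to1$ in probability, and $\widehat T=\lambda J^{1/2}\{I+o_P(1)\}J^{1/2}$. For each fixed $j\ge1$ it follows that

$$\widehat T^j=(\lambda T^{j-1}J^{1/2}+\mathcal E_j)J^{1/2},\qquad\|\lambda T^{j-1}J^{1/2}\|\le\lambda^{1/2},\quad\|\mathcal E_j\|=o_P(\lambda^{1/2}). \tag{A.10}$$

The resolvent identity and telescoping give

$$\widehat T^pU=T^pU-\sum_{i=0}^{p-1}\widehat T^{p-i}\Delta JT^iU. \tag{A.11}$$

For independent copies of a centered jointly Gaussian pair $(u,v)$,

$$E\Big\|n^{-1}\sum_i\{u_i\otimes v_i-E(u\otimes v)\}\Big\|_2^2\le3n^{-1}E\|u\|^2E\|v\|^2. \tag{A.12}$$

Therefore

$$E\|J^{1/2}\Delta JT^iU\|_2^2\le\frac{CK}n\int\frac{y\lambda^{2i}}{(y+\lambda)^{2i+2}}\,\mu(dy)\le\frac{CKS(\lambda)}n. \tag{A.13}$$

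By (A.10), the sum in (A.11) is $O_P(\epsilon_n)$ in Hilbert–Schmidt norm.

If $r<1$, Lemma A.1 gives $\lambda S(\lambda)\asymp\mu[0,\lambda]\asymp\|T^pU\|_2^2$. Then $\epsilon_n=o(\|T^pU\|_2)$, and (A.9) follows.

*Step 2: the case $r\ge1$.* For every fixed $l$,

$$\lambda S(\lambda)\ge\sum_{i=1}^l2^{-i-1}\mu(2^{i-1}\lambda,2^i\lambda]\ge\{l/4+o(1)\}\,\mu[0,\lambda].$$

So we can choose $z_n\to\infty$ slowly enough that $\mu[0,z_n\lambda]=o\{\lambda S(\lambda)\}$. Splitting the integral at $z_n\lambda$ gives

$$-\lambda S'(\lambda)=\int\frac{\lambda}{(y+\lambda)^2}\,\mu(dy)=o\{S(\lambda)\}.$$

This holds along every sequence $\lambda\downarrow0$. Hence $S$ is slowly varying and $S(\lambda)\sim S(y_K)$. It also shows, through (A.13), that the terms $i\ge1$ in (A.11) are $o_P(\epsilon_n)$. Using (A.10) for $i=0$, we obtain

$$\widehat T^pU=T^pU-T^p\Delta JU+o_P(\epsilon_n).$$

Let $\Pi$ be the spectral projection of $\Sigma_Y$ for $(z_n\lambda,\infty)$. Its rank is $o(K)$, so

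$$E\|T^p\Pi Y_1\|^2=o(\lambda K),\qquad E\|U^*J(I-\Pi)Y_1\|^2\le\mu[0,z_n\lambda]/\lambda=o\{S(\lambda)\}.$$

By (A.12), $T^p\Delta JU=\Theta+o_P(\epsilon_n)$, where

$$\Theta=n^{-1}\sum_iu_i\otimes v_i,\qquad u_i=T^p(I-\Pi)Y_i,\quad v_i=U^*J\Pi Y_i.$$

The $u_i$ are independent of the $v_i$. Moreover,

$$\|\operatorname{Cov}(u_1)\|\le\lambda,\qquad E\|u_1\|^2\sim\operatorname{tr}(T^{2p}\Sigma_Y)\asymp\lambda K,\qquad E\|v_1\|^2\sim S(\lambda).$$

Given the $v_i$, $\Theta$ is centered Gaussian. Its covariance has trace

$$E\|u_1\|^2\;n^{-2}\sum_i\|v_i\|^2=\{1+o_P(1)\}\,n^{-1}S(y_K)\operatorname{tr}(T^{2p}\Sigma_Y),$$

and norm at most $C/K$ times this trace. By Chebyshev's inequality, $\|\Theta\|_2^2$ is equivalent in probability to the trace, and $\langle T^pU,\Theta\rangle=o_P(\epsilon_n\|T^pU\|_2)$. Expanding $\|T^pU-\Theta\|_2^2$ proves (A.9).

*Step 3: inversion.* The measure $\mu_n(y_K\,\cdot)/\mu_n[0,y_K]$ is a convex combination of two rescaled measures. By Lemma A.1(b), their transforms converge to those of $d(y^r)$ and $d(y^{1-1/\tau})$.

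From any subsequence, extract a further one along which the mixing weight converges to some $\pi_0$, while $\widehat y_K/y_K\to1$ and (A.9) hold almost surely for all rational $x$. Along it, Lemma A.1(a) gives

$$\frac{\widehat\mu[0,ty_K]}{\mu_n[0,y_K]}\to\pi_0t^r+(1-\pi_0)t^{1-1/\tau},\qquad t>0.$$

The limit is continuous and equals one at $t=1$. Since $\widehat\mu[0,\widehat y_K)\le\widehat R_K^Y\le\widehat\mu[0,\widehat y_K]$, we conclude that $\widehat R_K^Y/\mu_n[0,y_K]\to1$ in probability. Finally,

$$\mu_n[0,y_K]\sim R_K^Y+n^{-1}S(y_K)\sum_{k>K}y_k.\qquad∎$$

## References

Arizmendi, O., Fujie, K., Perales, D. and Ueda, Y. (2024). S-transform in finite free probability. arXiv:2408.09337.

Atanasov, A., Zavatone-Veth, J. A. and Pehlevan, C. (2024). Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

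Chiou, J.-M., Müller, H.-G. and Wang, J.-L. (2004). Functional response models. *Statist. Sinica* 14, 675–693.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* 19, 2627–2651.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1317–1321.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *J. Multivariate Anal.* 163, 15–36.

Jeong, H., Li, X., Plan, Y. and Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. *Comm. Pure Appl. Math.* 75, 1713–1754.

Kasahara, Y. (1975). Spectral theory of generalized second order differential operators and its applications to Markov processes. *Japan. J. Math.* 1, 67–84.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* 140, 395–402.

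Luo, R. and Qi, X. (2017). Function-on-function linear regression by signal compression. *J. Amer. Statist. Assoc.* 112, 690–705.

Milbradt, C. and Wahl, M. (2020). High-probability bounds for the reconstruction error of PCA. *Statist. Probab. Lett.* 161, 108741.

Paquette, E., Xiao, K. L. and Zhu, Y. (2026). Power-law spectrum of the random feature model. arXiv:2603.14578.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48, 1098–1123.

Shin, H. and Lee, J. H. (2003). Capacity of multiple-antenna fading channels: spatial fading correlation, double scattering, and keyhole. *IEEE Trans. Inform. Theory* 49, 2636–2647.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* 113, 1601–1611.

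Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* 33, 2873–2903.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50, 53–80.

Zhang, Q. T., Cui, X. W. and Li, X. M. (2005). Very tight capacity bounds for MIMO-correlated Rayleigh-fading channels. *IEEE Trans. Wireless Commun.* 4, 681–688.
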